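\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\def\wtd{\widetilde}
\def\bw{\pmb{w}}
\def\bbC{\mathbb{C}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\scrR{\mathscr{R}}
\def\cS{\mathcal{S}}
\def\cV{\mathcal{V}}
\def\cJ{\mathcal{J}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\title{A short algebraic proof of the monotonicity of Lawson's iteration
for matrix-valued rational minimax approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsf{m-d-Lawson} iteration of Zhang, Zhang, Zhang and Han approaches
the discrete rational minimax approximation of a matrix-valued function
through a dual problem on the probability simplex. Their convergence theorem
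states that, under a nondegeneracy assumption, a step with a small Lawson
exponent does not decrease the dual function, and that stagnation implies
complementary slackness. We prove this theorem, together with their
sufficient condition for global optimality, directly from the definition of
the dual function. The proof uses one identity between real numbers and one
comparison of two semidefinite forms. It needs no perturbation theory and no
differentiation. The same argument covers all exponents in $(0,2]$ in the
polynomial case and gives an explicit interval of exponents in the rational
case.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $x_1,\dots,x_m\in\bbC$ be distinct nodes at which a function $F$ with
values in $\bbC^{s\times t}$ has been sampled. Fix nonnegative integers
$n_{ij}$ and $d$ with $m\ge\max_{i,j}(n_{ij}+d+2)$, and write $\bbP_n$ for
the complex polynomials of degree at most $n$. The matrix-valued rational
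minimax problem is
\begin{equation}\label{eq:minimax}
\eta_\infty:=\inf_{R\in\scrR}e(R),\qquad
e(R):=\max_{1\le\ell\le m}\|F(x_\ell)-R(x_\ell)\|^2,
\end{equation}
where $\|\cdot\|$ is the Frobenius norm and
\[
\scrR:=\{P/q:\ P=[p_{ij}],\ p_{ij}\in\bbP_{n_{ij}},\ q\in\bbP_d,\
q(x_\ell)\ne0\ \text{for all }\ell\}.
\]
The condition $q(x_\ell)\ne0$ costs nothing: if all entries of $P/q$ are
finite at a node, any zero of $q$ at that node can be cancelled.

For scalar polynomial approximation, a classical method for
\eqref{eq:minimax} is Lawson's reweighted least-squares iteration
\cite{Lawson}; see also \cite{Cline,RiceUsow}. Zhang, Yang, Yang and Zhang
\cite{ZYYZ} introduced a dual problem for the scalar rational case, related
it to Ruttan's optimality condition \cite{Ruttan}, and proposed a Lawson
iteration for it, which Zhang and Han \cite{ZH} then analyzed. The
matrix-valued theory and the method \textsf{m-d-Lawson} are due to Zhang,
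Zhang, Zhang and Han \cite{ZZZH}. Their principal results are a sufficient
condition for global optimality \cite[Theorem~4.1]{ZZZH} and a convergence
theorem \cite[Theorem~7.2]{ZZZH}. Subsequent papers study optimality
conditions \cite{Z26,ZZ26} and an application to nonlinear eigenvalue
problems \cite{ZGZ}.

Of these two results, the convergence theorem is the harder. The only proof
we know in the literature is that of \cite{ZH}, as adapted in \cite{ZZZH}.
It first derives orthogonality relations for the residual and transfers them
to the new weights. A dual description of least-squares residuals then gives
a lower bound for the new dual value. Since this bound contains the new
denominator, the proof goes on to choose an eigenvector that depends
differentiably on the Lawson exponent $\beta$. It expands the bound at
$\beta=0$ and finds the sign of the linear term by a further inequality for
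sums.

{\it Contributions}. We replace this chain of arguments by the identity
\begin{equation}\label{eq:identity}
\Big(\frac{\tau^2}{c^2}-1\Big)(a^2-c^2b^2)
=\Big(\frac{\tau a}{c}-cb\Big)^2-(a-\tau b)^2,
\end{equation}
applied at each node. It shows that a positive multiple of the change in the
dual value is at least $H-\varepsilon D$, evaluated at the new iterate. Here
$H$ and $D$ are positive semidefinite forms that do not depend on $\beta$,
and $\varepsilon$ is an explicit number that tends to $0$ with $\beta$.
\begin{itemize}
\item[1)] Under the hypotheses of \cite[Theorem~7.2]{ZZZH}, the form $D$
vanishes wherever $H$ does, so $D\le KH$ for some constant $K$. This proves
that theorem in full (Theorem~\ref{thm:main}).
\item[2)] For polynomials $D=H$, which gives the known range $0<\beta\le2$
(Proposition~\ref{prop:poly}).
\item[3)] An estimate of $K$ replaces ``sufficiently small $\beta$'' by a
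computable bound (Corollary~\ref{cor:explicit}).
\end{itemize}
The identity \eqref{eq:identity} is classical. It is a form of Brahmagupta's
identity, and it gives the two-term case of Acz\'el's reversed
Cauchy--Schwarz inequality \cite{Aczel}. The form $H$ goes back to Ruttan
\cite{Ruttan} and is used in \cite{ZYYZ,ZZZH,ZZ26} to certify optimality.
What we add is the use of \eqref{eq:identity}, and of the comparison between
$D$ and $H$, to control a Lawson step.

{\it Paper organization}. Section~\ref{sec:dual} defines the dual problem,
Section~\ref{sec:strong} proves the sufficient condition for optimality, and
Section~\ref{sec:method} recalls the iteration. The new argument is in
Section~\ref{sec:convergence}, and Section~\ref{sec:conclusion} concludes.
None of the proofs relies on a result of the cited papers.

{\it Notation}. A subscript $\ell$ on a function denotes its value at
$x_\ell$; thus $F_\ell=F(x_\ell)$ and $q_\ell=q(x_\ell)$. We write
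\[
\cV:=\{(G,h):\ G=[g_{ij}],\ g_{ij}\in\bbP_{n_{ij}},\ h\in\bbP_d\}
\]
for the finite-dimensional complex vector space of numerator--denominator
pairs, and $\cS:=\{\bw\in\bbR^m:\bw\ge0,\ \sum_\ell w_\ell=1\}$ for the
probability simplex. A \emph{form} always means a Hermitian quadratic form
on $\cV$.

\section{The dual problem}\label{sec:dual}
For $\bw\in\cS$ and $v=(G,h)\in\cV$, put
\[
A_{\bw}(v):=\sum_{\ell=1}^m w_\ell\|h_\ell F_\ell-G_\ell\|^2,\qquad
B_{\bw}(v):=\sum_{\ell=1}^m w_\ell|h_\ell|^2 .
\]
The dual problem of \cite{ZYYZ,ZZZH} is to maximize over $\cS$ the function
\begin{equation}\label{eq:dual}
d(\bw):=\min\{A_{\bw}(v):\ v\in\cV,\ B_{\bw}(v)=1\}.
\end{equation}
The minimum exists: eliminating $G$ by linear least squares leaves a
continuous function of the vector $(\sqrt{w_\ell}\,h_\ell)_\ell$, which
ranges over the unit sphere of a nonzero subspace of $\bbC^m$. By
homogeneity, and trivially when $B_{\bw}(v)=0$,
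\begin{equation}\label{eq:psd}
A_{\bw}(v)-d(\bw)B_{\bw}(v)\ge0\qquad\text{for all }v\in\cV.
\end{equation}

After choosing a basis of $\cV$ we may regard $(A_{\bw},B_{\bw})$ as a matrix
pencil. The zeros of a positive semidefinite form are the null vectors of its
matrix, so equality holds in \eqref{eq:psd} exactly on the eigenspace of the
pencil for $d(\bw)$. In particular, \emph{if $d(\bw)$ is a simple eigenvalue
and $u$ is a minimizer in \eqref{eq:dual}, then equality holds in
\eqref{eq:psd} only for $v\in\bbC u$.}

\section{Strong duality}\label{sec:strong}
The next theorem contains \cite[Theorem~4.1]{ZZZH}, which is the case where
$\bw$ maximizes the dual function and $R$ comes from a minimizer in
\eqref{eq:dual}. It needs only the weak duality estimate of
\cite{ZYYZ,ZZZH}, whose proof we repeat.

\begin{theorem}\label{thm:certificate}
We have $d(\bw)\le e(R)$ for all $\bw\in\cS$ and $R\in\scrR$. If
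$d(\bw)=e(R)$, then $R$ is a global solution of \eqref{eq:minimax}, and
strong duality holds: $d(\bw)=\max_{\cS}d=\eta_\infty$.
\end{theorem}
\begin{proof}
For $R=P/q$ we have $B_{\bw}(P,q)>0$ and, by \eqref{eq:psd},
\[
d(\bw)B_{\bw}(P,q)\le A_{\bw}(P,q)
=\sum_\ell w_\ell|q_\ell|^2\|F_\ell-R_\ell\|^2\le e(R)B_{\bw}(P,q).
\]
This proves the first claim. Consequently
$d(\bw)\le\sup_{\cS}d\le\eta_\infty\le e(R)$, and if the two ends agree, then
so do all four quantities.
\end{proof}

\section{The \textsf{m-d-Lawson} iteration}\label{sec:method}
Let $\beta>0$ be the Lawson exponent. Given $\bw^{(k)}\in\cS$, a step of
\textsf{m-d-Lawson} \cite[Algorithm~1]{ZZZH} has two parts.
\begin{enumerate}
\item Find a minimizer $(P^{(k)},q^{(k)})$ in \eqref{eq:dual} for
$\bw^{(k)}$. Set $R^{(k)}=P^{(k)}/q^{(k)}$ and
$\tau^{(k)}_\ell=\|F_\ell-R^{(k)}_\ell\|$.
\item Update the weights by
\begin{equation}\label{eq:update}
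w^{(k+1)}_\ell=\frac{w^{(k)}_\ell(\tau^{(k)}_\ell)^\beta}
{\sum_{j}w^{(k)}_j(\tau^{(k)}_j)^\beta},\qquad 1\le\ell\le m.
\end{equation}
\end{enumerate}
As in the analysis of \cite[Section~7]{ZZZH}, small weights are not filtered
out. That analysis makes two standing assumptions:
\begin{itemize}
\item[(A1)] $q^{(k)}$ does not vanish at any node;
\item[(A2)] $\bw^{(k)}$ has at least $1+\max\{d,\max_{i,j}n_{ij}\}$ positive
entries.
\end{itemize}
We assume (A1) throughout, so that $R^{(k)}\in\scrR$. We shall use (A2) only
in Corollary~\ref{cor:explicit}.

\section{Convergence analysis}\label{sec:convergence}
Fix $k$ and drop it from the notation. Thus $\bw$, $u=(P,q)$, $R$ and
$\tau_\ell$ belong to step $k$, while $\wtd\bw=\bw^{(k+1)}$, and
$\wtd u=(\wtd P,\wtd q)$ is any minimizer in \eqref{eq:dual} for $\wtd\bw$.
Put $\cJ:=\{\ell:w_\ell>0\}$ and $c:=\sqrt{d(\bw)}$. Then $c^2$ is a weighted
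mean of the squared errors:
\begin{equation}\label{eq:mean}
c^2=\sum_{\ell\in\cJ}w_\ell|q_\ell|^2\tau_\ell^2,\qquad
\sum_{\ell\in\cJ}w_\ell|q_\ell|^2=1 .
\end{equation}

\subsection{A lower bound for the increase of the dual function}
For $v=(G,h)\in\cV$ define
\[
H_\ell(v):=\|h_\ell F_\ell-G_\ell\|^2-c^2|h_\ell|^2,\qquad
H(v):=\sum_{\ell\in\cJ}w_\ell H_\ell(v),\qquad
D(v):=\sum_{\ell\in\cJ}w_\ell\|h_\ell R_\ell-G_\ell\|^2 .
\]
The form $H$ is the left side of \eqref{eq:psd}. Hence $H$ and $D$ are both
positive semidefinite, and $H(u)=D(u)=0$.

Suppose $c>0$. For $\ell\in\cJ$ define $\varepsilon_\ell$ by
\begin{equation}\label{eq:eps}
\Big(\frac{\tau_\ell}{c}\Big)^\beta
=1+\varepsilon_\ell\Big(\frac{\tau_\ell^2}{c^2}-1\Big),
\end{equation}
with $\varepsilon_\ell:=0$ if $\tau_\ell=c$. Since $\beta>0$, we have
$\varepsilon_\ell>0$ whenever $\tau_\ell\ne c$. Let
$\varepsilon:=\max_{\ell\in\cJ}\varepsilon_\ell$ and
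$\gamma:=\sum_{\ell\in\cJ}w_\ell(\tau_\ell/c)^\beta$. By \eqref{eq:mean},
$\gamma>0$.

\begin{lemma}\label{lem:step}
If $c>0$, then for every $\beta>0$,
\begin{align}
\gamma\big(d(\wtd\bw)-d(\bw)\big)
&=H(\wtd u)+\sum_{\ell\in\cJ}w_\ell\varepsilon_\ell
\Big(\frac{\tau_\ell^2}{c^2}-1\Big)H_\ell(\wtd u)\label{eq:exact}\\
&\ge H(\wtd u)-\varepsilon D(\wtd u).\label{eq:bound}
\end{align}
\end{lemma}
\begin{proof}
We have $\sum_\ell\wtd w_\ell H_\ell(\wtd u)=d(\wtd\bw)-c^2$ by the choice of
$\wtd u$, and $\gamma\wtd w_\ell=w_\ell(\tau_\ell/c)^\beta$ by
\eqref{eq:update}. Substituting \eqref{eq:eps} gives \eqref{eq:exact}.

Now apply \eqref{eq:identity} with $\tau=\tau_\ell$,
$a=\|\wtd q_\ell F_\ell-\wtd P_\ell\|$ and $b=|\wtd q_\ell|$. Since
$\tau b=\|\wtd q_\ell F_\ell-\wtd q_\ell R_\ell\|$, the triangle inequality
gives
\[
\Big(\frac{\tau_\ell^2}{c^2}-1\Big)H_\ell(\wtd u)
\ge-(a-\tau b)^2\ge-\|\wtd q_\ell R_\ell-\wtd P_\ell\|^2 .
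\]
Multiplying by $w_\ell\varepsilon_\ell$, summing, and using
$0\le\varepsilon_\ell\le\varepsilon$ yields \eqref{eq:bound}.
\end{proof}

\subsection{The polynomial case}
Lemma~\ref{lem:step} immediately gives the monotonicity statement of
\cite[Proposition~7.2(iii)]{ZZZH}. This statement is not needed for the
rational case.

\begin{proposition}\label{prop:poly}
If the denominator degree is $0$ and $c>0$, then $d(\wtd\bw)\ge d(\bw)$ for
every $\beta\in(0,2]$.
\end{proposition}
\begin{proof}
Here $R$ is a weighted least-squares approximant of $F$. For every
$v=(G,h)\in\cV$, the function $h$ is constant and $hR-G$ is an admissible
numerator, so $F-R$ is orthogonal to $hR-G$ in the weighted inner product.
Pythagoras' theorem, applied to $hF-G=h(F-R)+(hR-G)$, gives
$A_{\bw}(v)=c^2|h|^2+D(v)$; that is, $H=D$. Moreover $(\tau_\ell/c)^\beta$
lies between $1$ and $(\tau_\ell/c)^2$, so $\varepsilon\le1$. Now use
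\eqref{eq:bound}.
\end{proof}

\subsection{The rational case}
We can now prove \cite[Theorem~7.2]{ZZZH}.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)}. Suppose that $d(\bw)$ is a simple eigenvalue of
$(A_{\bw},B_{\bw})$ and that $\tau_\ell>0$ for all $\ell\in\cJ$. Then there
is $\beta_0>0$ such that the following hold for every $\beta\in(0,\beta_0)$.
\begin{itemize}
\item[(i)] $d(\wtd\bw)\ge d(\bw)$.
\item[(ii)] If $d(\wtd\bw)=d(\bw)$, then
$w_\ell\tau_\ell(\tau_\ell-c)=0$ for $1\le\ell\le m$, where
$c=\sqrt{d(\bw)}\le\sqrt{e(R)}=\max_\ell\tau_\ell$.
\item[(iii)] If $d(\wtd\bw)=d(\bw)$ and, in addition, $\tau_\ell\le c$ for
all $\ell\notin\cJ$, then $R$ is a global solution of \eqref{eq:minimax}.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{eq:mean}, $0<c\le\max_\ell\tau_\ell$. The positive semidefinite
forms $H$ and $D$ vanish at $u$, so they induce forms on the
finite-dimensional space $\cV/\bbC u$. There $H$ is positive definite,
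because the eigenvalue is simple. Hence
\begin{equation}\label{eq:compare}
D\le KH\quad\text{on }\cV
\end{equation}
for some $K>0$ independent of $\beta$. For $\ell\in\cJ$ we have
$\tau_\ell>0$, so \eqref{eq:eps} shows that $\varepsilon_\ell\to0$ as
$\beta\to0$. Choose $\beta_0$ so that $K\varepsilon<1$ for
$0<\beta<\beta_0$. Then \eqref{eq:bound} gives
\[
\gamma\big(d(\wtd\bw)-d(\bw)\big)\ge(1-K\varepsilon)H(\wtd u)\ge0,
\]
which is (i).

If $d(\wtd\bw)=d(\bw)$, this forces $H(\wtd u)=0$, so $\wtd u=zu$ with
$z\ne0$. Thus $H_\ell(\wtd u)=|zq_\ell|^2(\tau_\ell^2-c^2)$, and
\eqref{eq:exact} becomes
\[
0=\sum_{\ell\in\cJ}w_\ell\varepsilon_\ell|q_\ell|^2(\tau_\ell^2-c^2)^2 .
\]
All terms are nonnegative, and a term with $\tau_\ell\ne c$ would be
positive. So $\tau_\ell=c$ for all $\ell\in\cJ$, which is (ii). Under the
extra hypothesis of (iii) we obtain $e(R)=c^2=d(\bw)$, and
Theorem~\ref{thm:certificate} applies.
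\end{proof}

\subsection{An explicit range for the Lawson exponent}
The proof of Theorem~\ref{thm:main} is complete. As a supplement, we estimate
its two constants $K$ and $\varepsilon$. Keep the hypotheses of the theorem,
assume (A2), and let the denominator degree be at least $1$. Let
$\tau_{\min}$ and $\tau_{\max}$ be the least and the greatest of the
$\tau_\ell$ with $\ell\in\cJ$, and define $\sigma\ge0$ by
\[
\cV_0:=\Big\{(G,h)\in\cV:\sum_\ell w_\ell\overline{q_\ell}h_\ell=0\Big\},
\qquad
\sigma^2:=\min\{A_{\bw}(v):v\in\cV_0,\ B_{\bw}(v)=1\}.
\]
The constraint set is nonempty by (A2), and the minimum exists for the same
reason as in \eqref{eq:dual}. We have $\cV=\bbC u\oplus\cV_0$, so $H$ is
positive definite on $\cV_0$ and $\sigma>c$. By the Rayleigh--Ritz principle,
$c^2$ and $\sigma^2$ are the two smallest eigenvalues of the pencil. Both are
therefore available from the singular value decomposition by which
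\cite[Section~3]{ZZZH} evaluates $d(\bw)$.

\begin{corollary}\label{cor:explicit}
Under these assumptions, Theorem~\ref{thm:main} holds with
\[
\beta_0=\frac{2(\sigma^2-c^2)}
{(\sigma+\tau_{\max})^2\big(1+2\log(c/\tau_{\min})\big)} .
\]
\end{corollary}
\begin{proof}
On $\cV_0$ we have $B_{\bw}\le A_{\bw}/\sigma^2$. Together with the triangle
inequality for $hR-G=(hF-G)-h(F-R)$, this gives, on $\cV_0$,
\[
\sqrt{D}\le\sqrt{A_{\bw}}+\tau_{\max}\sqrt{B_{\bw}}
\le\Big(1+\frac{\tau_{\max}}{\sigma}\Big)\sqrt{A_{\bw}},
\qquad
H\ge\Big(1-\frac{c^2}{\sigma^2}\Big)A_{\bw}.
\]
Adding a multiple of $u$ changes neither $D$ nor $H$, so \eqref{eq:compare}
holds with $K=(\sigma+\tau_{\max})^2/(\sigma^2-c^2)$.

Since $K>1$, and $\tau_{\min}\le c$ by \eqref{eq:mean}, we have $\beta_0<2$.
Let $0<\beta<\beta_0$ and $\ell\in\cJ$, and put $\alpha=\beta/2$ and
$y=\tau_\ell^2/c^2$. If $y>1$, concavity gives $y^\alpha-1\le\alpha(y-1)$. If
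$y<1$, then
\[
1-y^\alpha\le\alpha\log(1/y)\le\alpha(1-y)\big(1+\log(1/y)\big),
\]
where the second inequality is equivalent to $\log(1/y)\le1/y-1$. Therefore
$\varepsilon\le\alpha\big(1+2\log(c/\tau_{\min})\big)$, and
$K\varepsilon\le\beta/\beta_0<1$, as the proof of Theorem~\ref{thm:main}
requires.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
The identity \eqref{eq:identity} reduces the monotonicity of
\textsf{m-d-Lawson} to a comparison of two forms determined by the current
iterate. In the polynomial case the two forms coincide. In the rational case,
simplicity of the smallest eigenvalue makes a multiple of one dominate the
other, and the gap to the next eigenvalue controls the constant. Like the
theorem of \cite{ZZZH} that it reproves, Theorem~\ref{thm:main} concerns a
single step, and $\beta_0$ depends on that step. It does not assert that the
iterates for a fixed exponent converge to a minimax approximant.

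{\small
\begin{thebibliography}{99}

\bibitem{Aczel} J.~Acz\'el, Some general methods in the theory of functional
equations in one variable. New applications of functional equations (in
Russian), \emph{Uspekhi Mat. Nauk}, 11 (1956), no.~3, 3--68.

\bibitem{Cline} A.~K. Cline, Rate of convergence of Lawson's algorithm,
\emph{Math. Comp.}, 26 (1972), 167--176.

\bibitem{Lawson} C.~L. Lawson, \emph{Contributions to the Theory of Linear
Least Maximum Approximation}, Ph.D. thesis, University of California, Los
Angeles, 1961.

\bibitem{RiceUsow} J.~R. Rice and K.~H. Usow, The Lawson algorithm and
extensions, \emph{Math. Comp.}, 22 (1968), 118--127.

\bibitem{Ruttan} A.~Ruttan, A characterization of best complex rational
approximants in a fundamental case, \emph{Constr. Approx.}, 1 (1985),
287--296.

\bibitem{ZGZ} C.~Zhang, J.~Gu and L.-H. Zhang, NEP\_MiniMax: An approach for
NEPs based on minimax approximation of the split coefficient vector,
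arXiv:2603.13794, 2026.

\bibitem{Z26} L.-H. Zhang, Optimality conditions for rational minimax
approximations: Bridging Ruttan's criteria to dual-based methods,
arXiv:2602.07862, 2026.

\bibitem{ZH} L.-H. Zhang and S.~Han, A convergence analysis of Lawson's
iteration for computing polynomial and rational minimax approximations,
arXiv:2401.00778, 2024.

\bibitem{ZYYZ} L.-H. Zhang, L.~Yang, W.~H. Yang and Y.-N. Zhang, A convex
dual problem for the rational minimax approximation and Lawson's iteration,
\emph{Math. Comp.}, 94 (2025), 2457--2494.

\bibitem{ZZ26} L.-H. Zhang and C.~Zhang, Rational minimax approximations for
matrix-valued functions: Existence, optimality and algorithms,
arXiv:2607.22576, 2026.

\bibitem{ZZZH} L.-H. Zhang, Y.-N. Zhang, C.~Zhang and S.~Han, Rational
minimax approximation of matrix-valued functions, arXiv:2508.06378, 2025.

\end{thebibliography}
}
\end{document}
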